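# Robust Differentially Private Inversion via One Averaging Inequality

Claude

*Autonomous unpublished manuscript*

## Abstract

Unbounded data must be truncated before Gaussian noise can protect them. Cao, Bi and Zhang truncate after whitening with a public second-moment matrix. Their main theorem says that the truncation loses nothing and that the noisy second-moment matrix can be inverted accurately. We give a short, self-contained proof. Every probabilistic estimate follows from one application of Jensen's inequality on a pair of balls, and no concentration or matrix perturbation theorem is quoted. The constants are explicit, and the logarithmic factors improve. We obtain the theorem exactly as printed once the dimension exceeds a threshold set by the sub-Gaussian constant. In small dimensions the printed statement can be false, and we prove it after adjusting constant factors.

## 1 Introduction

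Statistics computed from sensitive records can expose the people behind them. Differential privacy (DP; Dwork et al., 2006) limits this exposure, and Gaussian differential privacy (GDP; Dong et al., 2022) measures the protection given by Gaussian noise. The noise must match the largest possible influence of one record, so unbounded records have to be truncated first.

Public data can indicate where to truncate. Bie et al. (2022) precondition a private Gaussian sample with a few public points, and Cao and Zhang (2025) use a public second-moment matrix for least squares. Cao, Bi and Zhang (2026), hereafter CBZ, develop this into public-moment-guided truncation (PMT). Their central result is the Robust DP Inverse theorem (their Theorem 3.3). Its proof passes through three intermediate results and uses five tools: the singular-value theorem of Vershynin (2010), a tail bound for the length of a vector, a Gaussian matrix bound quoted from Avella-Medina et al. (2023), Weyl's inequality, and a perturbation lemma for inverses.

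The singular-value theorem is usually proved with a net and Bernstein's inequality. The closest predecessor of our argument is Zhivotovskiy (2024, Proposition 2), who instead applies the PAC-Bayesian variational principle to uniform measures on two small balls inside a larger one. That choice of balls is his. Liu, Power and Chen (2025) bound operator norms by averaging over spheres, using an estimate for Bessel functions. The comparison of a convex body with a shrunken copy near an optimizer also appears in Blum and Kalai (1999).

In this paper, we reduce the two-ball argument to Jensen's inequality and show that it carries the whole theorem of CBZ. The contributions are these.

- **One tool.** Lemma A.1 controls the public moment, the private moment, the record lengths and the noise. It needs no nets, relative entropy or special functions. The complete proof of Theorem 3.1 consists of Appendices C.1, C.2 and B.1.
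- **No loss of strength.** Theorem 3.1 implies the bounds of CBZ (Corollary 3.1), and it replaces products of the dimension and a logarithm by sums.
- **The range of the printed statement.** Proposition 3.1 shows that the radius of CBZ is too small when the dimension is small relative to the squared sub-Gaussian constant.

## 2 Preliminaries and Motivation

### 2.1 Background of Privacy

Two datasets are neighbors if they differ in one record. A mechanism is $\mu$-GDP if distinguishing its outputs on neighbors is at least as hard as distinguishing $\mathcal N(0,1)$ from $\mathcal N(\mu,1)$. We use the following facts from Dong et al. (2022), for privacy statements only. If a statistic moves by at most $h$ in Euclidean norm between neighbors, adding $\mathcal N(0,(h/\mu)^2\mathbf I)$ makes it $\mu$-GDP. Two $\mu$-GDP releases are jointly $\sqrt2\mu$-GDP. Post-processing preserves GDP.

### 2.2 Problems and Motivation

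We write $\|\cdot\|$ for the Euclidean and operator norms, $B$ for the unit ball of $\mathbb R^d$, and $x_+=\max(x,0)$.

**Definition 2.1.** A vector $\xi$ is $subG(\Sigma)$ with constant $K$ if $\Sigma=\mathbb E\xi\xi^T$ is invertible and $z=\Sigma^{-1/2}\xi$ satisfies
$$
\mathbb E\exp\big(\langle u,z\rangle^2/K^2\big)\le2\qquad\text{for all }u\in B. \tag{1}
$$

No centering is assumed, and Jensen's inequality gives $K\ge1$. The hidden constants of CBZ depend on this $K$, because they apply the singular-value theorem to whitened data.

The private records $\xi_1,\dots,\xi_n$ and public records $\upsilon_1,\dots,\upsilon_m$ are i.i.d. $subG(\Sigma)$. Their sample second moments are $\hat\Sigma_\xi$ and $\hat\Sigma_\upsilon$. For $\eta\in(0,1)$, put
$$
t=\log(4^d/\eta),\qquad \varepsilon_N=8K^2\sqrt{t/N}.
$$

The analysis of PMT has to bound two sampling errors, the record lengths and the noise. This raises the question:

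> *Can one elementary inequality bound all four?*

It can, because $\|z\|^2=\|zz^T\|$. All four are therefore operator norms of random matrices $M$, and in each case the scalar $u^TMv$ has an easily bounded exponential moment.

## 3 Public-moment-guided Truncation

Subsection 3.1 recalls the method and the claim of CBZ. Subsection 3.2 states our results and compares the proofs.

### 3.1 Public-moment-guided Truncation Method

**Algorithm 1 (PMT of CBZ, with a free radius).** The parameters are $R>0$, $\mu>0$ and $\lambda\ge0$.

1. **Transform.** Set $W=\hat\Sigma_\upsilon^{-1/2}$. Stop if $\hat\Sigma_\upsilon$ is singular.
2. **Truncate.** Set $\tilde\xi_i=\theta_iW\xi_i$, where $\theta_i=\min\{1,R/\|W\xi_i\|\}$.
3. **Regularize.** Set $\tilde\Sigma_\xi=\frac1n\sum_i\tilde\xi_i\tilde\xi_i^T$ and $H=\tilde\Sigma_\xi+\lambda W^2$.
4. **Output** $H+G$. Here $G$ is symmetric, with independent $\mathcal N(0,\sigma^2)$ entries on and above the diagonal, and $\sigma=2R^2/(\mu n)$.

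Changing one record moves $H$ by at most $2R^2/n$ in Frobenius norm, so the output is $\mu$-GDP for every $R$. The errors in the transformed and original coordinates are
$$
E_1=\|(H+G)^{-1}-H^{-1}\|,\qquad E_2=\|W(H+G)^{-1}W-(\hat\Sigma_\xi+\lambda\mathbf I)^{-1}\|.
$$

To state the theorem of CBZ, let
$$
\ell=1+\log\frac{2n}{\eta},\qquad R_0=\sqrt{d\ell},\qquad \Delta=\frac{\ell\sqrt{d^3\log(2d/\eta)}}{\mu n},
$$
$$
\delta_N=C\,\frac{\sqrt d+\sqrt{\log(1/\eta)}}{\sqrt N},\qquad a=\frac{(1-\delta_n)_+^2}{(1+\delta_m)^2},\qquad b=\frac{\lambda}{\|\hat\Sigma_\upsilon\|}.
$$
CBZ leave $C$ unspecified, and we take $C=20K^2$. They use $R=R_0$ and assume $\delta_m\le1$. Their claim is that, with probability $1-O(\eta)$,
$$
W^{-1}HW^{-1}=\hat\Sigma_\xi+\lambda\mathbf I, \tag{2}
$$
and, whenever $\Delta\le(a+b)/2$,
$$
E_1\le\frac{\Delta}{a^2+b^2}, \tag{3}
$$
$$
E_2\le\frac{\|\hat\Sigma_\upsilon^{-1}\|\,\Delta}{a^2+b^2}. \tag{4}
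$$
We have made two conventions explicit: the positive part in $a$, and the condition on $m$ for (2). Without them, $H$ or $\hat\Sigma_\upsilon$ may be singular.

### 3.2 Robust Private Second-moment Matrix

**Theorem 3.1 (Robust DP inverse).** *Suppose $\varepsilon_m\le\frac12$ and $R^2\ge16K^2(t+\log n)$. Put*
$$
\nu=8\sigma\sqrt t,\qquad \gamma=\frac{(1-\varepsilon_n)_+}{1+\varepsilon_m}+\frac{\lambda}{\|\hat\Sigma_\upsilon\|}.
$$
*With probability at least $1-4\eta$, both of the following hold.*

**1. Recovery.** *No record is truncated, and (2) holds.*

**2. Inverse error.** *If $\nu\le\gamma/2$, then $H$ and $H+G$ are positive definite, and*
$$
E_1\le\frac{2\nu}{\gamma^2},\qquad E_2\le\|\hat\Sigma_\upsilon^{-1}\|\,\frac{2\nu}{\gamma^2}.
$$

The next result returns to the form used by CBZ. Parts (a) and (b) only compare constants.

**Corollary 3.1 (The theorem of CBZ).** *Let $\delta_m\le1$. Constants in $O(\eta)$ depend only on $K$. A replacement of $\Delta$ applies to both hypothesis and conclusion.*

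*(a) If $d\ge D:=\max\{2500,40K^2\}$, then (2)–(4) hold exactly as stated, with $R=R_0$ and probability $1-O(\eta)$.*

*(b) For every $d$, (2)–(4) hold with probability at least $1-4\eta$ when $R=4KR_0$ and $\Delta$ is replaced by $736K^2\Delta$.*

*(c) For every $d$, (3) holds with probability $1-O(\eta)$ when $R=R_0$ and $\Delta$ is replaced by $82\Delta$.*

The constants hidden in $O(\eta)$ are very large, so Theorem 3.1 is the form to use numerically. The adjustments in (b) and (c) cannot be omitted.

**Proposition 3.1 (Small dimensions).** *Let $R=R_0$ and $\lambda=0$, and fix $\mu$ and $\eta$.*

*(a) For each $d$ there is a $subG(\mathbf I)$ law with $K^2=8d/3$ with the following property. For any fixed $m$ with $\varepsilon_m\le\frac12$, both (2) and (4) fail with probability at least $1-\eta-o(1)$ as $n\to\infty$. This remains so with any constant factor in (4). For $d=1$ the law is $\mathcal N(0,1)$.*

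*(b) For $d=1$ and uniform $\pm1$ data, the probability that (3) fails converges as $m,n\to\infty$. The limit is $\eta^{1/8+o(1)}$ as $\eta\to0$, which is not $O(\eta)$.*

Thus the threshold in Corollary 3.1(a) has the correct order in $K$. We close the section by comparing the two proofs.

- **Fewer ingredients.** Lemma A.1 replaces three separate concentration results, together with their proofs. The linear algebra is one chain of matrix inequalities and one identity.
- **No conditioning.** CBZ apply concentration to the transformed records, whose law depends on the public sample. For Theorem 3.1 we compare each sample directly with $\Sigma$ and multiply by $W$ afterwards.
- **Smaller logarithmic factors.** At the smallest permitted radius,
$$
\nu=O\!\left(\frac{K^2\,(d+\log(n/\eta))\sqrt{d+\log(1/\eta)}}{\mu n}\right).
$$
This is $O(K^2d^{3/2}/(\mu n))$ when $d\ge\log(n/\eta)$. The gain comes from the familiar additive form of the tail bounds, which Lemma A.1 produces automatically.

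## 4 Application to Penalized Regression

Let each record carry a response $y$, with $s^2=\mathbb Ey^2>0$, and suppose $y/s$ satisfies (1) in dimension one. In the linear model $y=\xi^T\beta+e$, with independent $e\sim\mathcal N(0,\tau^2)$, this holds after enlarging $K$ to $\sqrt{K^2+8/3}$.

The ridge algorithm of CBZ runs as follows. Let $\hat s^2$ be the public mean of $y^2$, and let $\tilde y_i$ be $y_i/\hat s$ truncated at radius $R_y$. Put $c=\frac1n\sum_i\tilde\xi_i\tilde y_i$, and draw $g\sim\mathcal N(0,\sigma_y^2\mathbf I)$ with $\sigma_y=\sigma R_y/R$. Define
$$
\tilde\beta=H^{-1}c,\qquad \tilde\beta^{DP}=(H+G)^{-1}(c+g),\qquad \bar\beta^{DP}=\hat sW\tilde\beta^{DP}.
$$
The non-private ridge estimator is $\hat\beta=(\hat\Sigma_\xi+\lambda\mathbf I)^{-1}\frac1n\sum_i\xi_iy_i$.

**Theorem 4.1 (Ridge regression).** *The output $\bar\beta^{DP}$ is $\sqrt2\mu$-GDP. In the setting of Theorem 3.1, suppose also that $\varepsilon_n\le\frac12$ and $R_y^2\ge16K^2\log(4n/\eta)$. With probability at least $1-8\eta$, if $\nu\le\gamma/2$, then*
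$$
\|\tilde\beta^{DP}-\tilde\beta\|\le\frac{6\nu}{\gamma^2}+\frac{2\nu R_y}{\gamma R},\qquad
\|\bar\beta^{DP}-\hat\beta\|\le\hat s\|W\|\,\|\tilde\beta^{DP}-\tilde\beta\|.
$$

**Remark 4.1.** Take $R=4KR_0$ and $R_y=R/\sqrt d$. If $\gamma=O(\sqrt d)$, the first bound is $O(K^2\Delta/(a^2+b^2))$. Theorem 4.2 of CBZ has the extra factor $F=\hat s^{-1}\|W\|\|\Sigma\|\|\beta\|$. When $\tau^2\le\|\Sigma\|\|\beta\|^2$, our event gives $F^2\ge\frac29\|\Sigma\|\|\Sigma^{-1}\|$, so their rate follows. Some restriction on $\beta$ is needed, since their bound vanishes at $\beta=0$.

## 5 Conclusion

The Robust DP Inverse theorem rests on four operator-norm bounds, and one averaging inequality proves them all. The same inequality gives the ridge guarantee, and its explicit constants show how the radius must depend on the tails of the data. We have not revisited the Newton-method results of CBZ, which need further hypotheses on the loss.

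## A Useful Tools

Recall that $t=\log(4^d/\eta)$. Both lemmas are proved in Appendix C.

**Lemma A.1 (Averaging).** *Let $M$ be a random $d\times d$ matrix with $\mathbb Ee^{u^TMv}\le e^t$ for all $u,v\in B$. Then $\|M\|\le8t$ with probability at least $1-\eta$.*

**Lemma A.2 (Three instances).** *Let $z_1,\dots,z_N$ be independent vectors satisfying (1). Each of the following holds with probability at least $1-\eta$:*

*(i) $\big\|\frac1N\sum_i(z_iz_i^T-\mathbb Ez_iz_i^T)\big\|\le\varepsilon_N$, provided $N\ge t$;*

*(ii) $\max_i\|z_i\|^2\le8K^2(t+\log N)$;*

*(iii) $\|G\|\le8\sigma\sqrt t$.*

## B Proofs of the Main Theorems

### B.1 Proof of Theorem 3.1

Apply Lemma A.2 to $G$ and to the two samples multiplied by $\Sigma^{-1/2}$, noting that $\varepsilon_N<1$ implies $N\ge t$. With probability at least $1-4\eta$,
$$
(1-\varepsilon_m)\Sigma\preceq\hat\Sigma_\upsilon\preceq(1+\varepsilon_m)\Sigma,\qquad
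\hat\Sigma_\xi\succeq(1-\varepsilon_n)_+\Sigma,\qquad
\max_i\|\Sigma^{-1/2}\xi_i\|^2\le\frac{R^2}2,\qquad \|G\|\le\nu .
$$
The second bound is trivial when $\varepsilon_n\ge1$. Multiplying the first by $W$ on both sides gives
$$
(1+\varepsilon_m)^{-1}\mathbf I\preceq W\Sigma W\preceq2\mathbf I. \tag{5}
$$

**1. Recovery.** By (5), $\|W\Sigma^{1/2}\|^2\le2$, so $\|W\xi_i\|\le R$ for all $i$. Nothing is truncated, and $H=W(\hat\Sigma_\xi+\lambda\mathbf I)W$. This is (2).

**2. Inverse error.** It follows that $H\succeq(1-\varepsilon_n)_+W\Sigma W+\lambda W^2\succeq\gamma\mathbf I$. If $\nu\le\gamma/2$, then $H+G\succeq\frac\gamma2\mathbf I$, and
$$
E_1=\|(H+G)^{-1}GH^{-1}\|\le2\nu/\gamma^2. \tag{6}
$$
Finally, $(\hat\Sigma_\xi+\lambda\mathbf I)^{-1}=WH^{-1}W$, so $E_2\le\|W\|^2E_1$. ∎

### B.2 Proof of Corollary 3.1

Since $8\sqrt{\log4}<10$, we have $\varepsilon_N\le\delta_N/2$. Hence $\varepsilon_m\le\frac12$ and $\gamma\ge a+b$. For any radius it permits, Theorem 3.1 therefore gives (2)–(4) with $\Delta$ replaced by any number at least $2\nu$. The definitions give
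$$
\frac{2\nu}{\Delta}=32\,\frac{R^2}{R_0^2}\sqrt{\frac{d\log4+\log(1/\eta)}{d\log(2d/\eta)}}\le46\,\frac{R^2}{R_0^2}. \tag{7}
$$

**1. Part (a).** Take the constant in $O(\eta)$ to be $e^D$, so that only $\eta\le e^{-D}$ needs proof. Then $d$, $\ell$ and $\log(1/\eta)$ are all at least $D$. The radius $R_0$ is permitted, because
$$
16K^2(t+\log n)\le16K^2(d\log4+\ell)\le\frac{16K^2(1+\log4)}{D}\,d\ell\le R_0^2 .
$$
By (7), $2\nu/\Delta\le32\sqrt{(1+\log4)/D}<1$.

**2. Part (b).** We have $t+\log n=(d-1)\log4+\log(4n/\eta)\le d\ell$. So $R=4KR_0$ is permitted, and (7) gives $2\nu\le736K^2\Delta$.

**3. Part (c).** Truncation may now occur. As in (a), we may assume $\eta\le e^{-4K^4}$. Condition on a public sample satisfying (5), and write $z_i=\Sigma^{-1/2}\xi_i$. The vectors $\theta_iz_i$ are independent and satisfy (1). Since $(1-1/x)_+\le x/4$ for $x>0$,
$$
1-\theta_i^2\le\frac{\|W\xi_i\|^2}{4R_0^2}\le\frac{\|z_i\|^2}{2d\ell}.
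$$
Let $u$ be a unit vector and $e_j$ a coordinate vector. Inequality (8) below and $1+x^2/2\le e^{|x|}$ give $\mathbb E\langle u,z_i\rangle^2\langle e_j,z_i\rangle^2\le2K^4$. Summing over $j$,
$$
\mathbb E(1-\theta_i^2)\langle u,z_i\rangle^2\le K^4/\ell\le\tfrac14 .
$$
By Lemma A.2, outside an event of probability at most $2\eta$, we have $\frac1n\sum_i\theta_i^2z_iz_i^T\succeq(\frac34-\varepsilon_n)_+\mathbf I$ and $\|G\|\le\nu\le23\Delta$. Since $(\frac34-\varepsilon_n)_+\ge\frac34(1-\delta_n)_+$, (5) gives $H\succeq\frac34(a+b)\mathbf I$. If $82\Delta\le(a+b)/2$, then (6) applies with $\frac34(a+b)$ in place of $\gamma$. It yields $E_1\le82\Delta/(a^2+b^2)$. ∎

### B.3 Proof of Proposition 3.1

**1. Part (a).** Let $\xi=\sqrt d\,\zeta e_J$, where $\zeta\sim\mathcal N(0,1)$ and $J$ is independent and uniform on $\{1,\dots,d\}$. Then $\Sigma=\mathbf I$. Since $\mathbb Ee^{3\zeta^2/8}=2$, (1) holds with $K^2=8d/3$.

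Condition on a public sample satisfying (5), an event of probability at least $1-\eta$. Then $\|W\xi_i\|^2\ge\frac23d\zeta_i^2$. We have $\mathbb P(\zeta^2>\frac85\log n)=n^{-4/5+o(1)}$. By Chebyshev's inequality, with probability tending to one, $n^{1/5+o(1)}$ indices satisfy $\zeta_i^2>\frac85\log n$. For large $n$, each of them has $\|W\xi_i\|^2\ge\frac{16}{15}d\log n\ge R_0^2+1$. Hence
$$
\operatorname{Tr}(W\hat\Sigma_\xi W-H)=\frac1n\sum_i\big(\|W\xi_i\|^2-R_0^2\big)_+\ge n^{-4/5+o(1)},
$$
and (2) fails.

Next, $\Delta=O(\log n/n)$, so the hypothesis of (4) holds for large $n$. Also $\hat\Sigma_\xi\to\mathbf I$, and inversion is Lipschitz near $\mathbf I$. Thus (4) would imply $\|H+G-W\hat\Sigma_\xi W\|=O(\log n/n)$. Since $\|G\|=O_{\mathbb P}(\log n/n)$, this contradicts the trace bound with probability tending to one.

**2. Part (b).** Here $H=W=1$, $G=\sigma\zeta$ and $\Delta=\frac\sigma2\sqrt{\log(2/\eta)}$. As $m,n\to\infty$, we have $a\to1$ and $E_1/\sigma\to|\zeta|$. The failure probability tends to $\mathbb P\big(|\zeta|>\frac12\sqrt{\log(2/\eta)}\big)=\eta^{1/8+o(1)}$. ∎

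### B.4 Proof of Theorem 4.1

**1. Privacy.** Changing one record moves $c$ by at most $2RR_y/n=\mu\sigma_y$. Compose the releases $H+G$ and $c+g$.

**2. Accuracy.** The four events in B.1 also give $\hat\Sigma_\xi\preceq\frac32\Sigma$, so $\tilde\Sigma_\xi\preceq3\mathbf I$. The three analogous data events for the responses show that no response is truncated and that $\frac1n\sum_i\tilde y_i^2\le3$. Lemma A.1 with $M=\sqrt t\,ge_1^T/\sigma_y$ gives an eighth event, $\|g\|\le\nu R_y/R$.

On these events, Cauchy–Schwarz gives $\|c\|\le3$, so $\|\tilde\beta\|\le3/\gamma$. The first bound follows from
$$
\tilde\beta^{DP}-\tilde\beta=(H+G)^{-1}(g-G\tilde\beta).
$$
By (2), $\hat\beta=\hat sW\tilde\beta$, which gives the second. ∎

## C Proofs of Lemmas

### C.1 Proof of Lemma A.1

Fix a value of $M$, and choose unit vectors with $u_0^TMv_0=\|M\|$. The set
$$
Q=\tfrac12(u_0+B)\times\tfrac12(v_0+B)
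$$
lies in $B\times B$ and has a fraction $4^{-d}$ of its volume. By bilinearity, the average of $u^TMv$ over $Q$ is $\|M\|/4$. Jensen's inequality gives
$$
e^{\|M\|/4}\le\operatorname*{avg}_{Q}e^{u^TMv}\le4^d\operatorname*{avg}_{B\times B}e^{u^TMv}.
$$
The last average is over a set that does not depend on $M$. Taking expectations gives $\mathbb Ee^{\|M\|/4}\le4^de^t=\eta e^{2t}$, and Markov's inequality finishes the proof. ∎

### C.2 Proof of Lemma A.2

Fix $u,v\in B$ and put $Y_i=\langle u,z_i\rangle\langle v,z_i\rangle/K^2$. By $|xy|\le(x^2+y^2)/2$, convexity of the exponential, and (1),
$$
\mathbb Ee^{|Y_i|}\le2. \tag{8}
$$

**(i)** Let $r=\sqrt{t/N}\le1$. Comparing power series gives $e^{rx}\le1+rx+r^2(e^{|x|}-1)$. Hence
$$
\mathbb Ee^{rY_i}\le1+r\mathbb EY_i+r^2\le e^{r\mathbb EY_i+r^2}.
$$
By independence, $M=rK^{-2}\sum_i(z_iz_i^T-\mathbb Ez_iz_i^T)$ satisfies $\mathbb Ee^{u^TMv}\le e^{Nr^2}=e^t$. Apply Lemma A.1, and note that $8tK^2/(rN)=\varepsilon_N$.

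**(ii)** By (8), Lemma A.1 applies to $M=z_iz_i^T/K^2$ with $\eta/N$ in place of $\eta$, and so with $t+\log N$ in place of $t$. Take a union bound over $i$.

**(iii)** The variable $u^TGv/\sigma$ is a centered Gaussian with variance
$$
\sum_ju_j^2v_j^2+\sum_{j<k}(u_jv_k+u_kv_j)^2\le2\|u\|^2\|v\|^2\le2 .
$$
Thus $M=\sqrt t\,G/\sigma$ satisfies $\mathbb Ee^{u^TMv}\le e^t$, and Lemma A.1 applies. ∎
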